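\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{FedOLP: Overcoming Label Skew in Federated Learning with One-Label Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label skew is a standard test of heterogeneity in federated learning (FL). Newton-type FL methods need few communication rounds on randomly split data, but they can diverge when each client sees only some of the labels. We show that for calibrated logistic models this loss is often avoidable, because the samples of one label already determine the curvature between that label and every other.
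We propose FedOLP, which builds a preconditioner on this fact and sends only model-sized vectors. With $N$ samples and ridge parameter $\gamma$, it converges from zero in $\tilde O(B+(\gamma\tau N)^{-1/2})$ rounds. Here $B$ bounds the norm and the miscalibration of a good model, and $\tau$ is an explicit function of the label shares and of the graph of labels that can be confused.
For $B$ of order $\log N$ we prove a matching lower bound for deterministic rotation-equivariant protocols, up to a cap of $\gamma^{-1/3}$ that is also attained. In this regime the results give a dichotomy. If the confusion graph is a tree, as in every binary problem, no label skew costs more rounds than an IID split. If it has a cycle, one label per client forces $\tilde\Omega(\gamma^{-1/3})$ rounds.
\end{abstract}

\section{Introduction}

We study the federated training \cite{mcmahan} of a logistic model with $C\ge2$ labels. There are $K$ clients, which hold $N$ samples $(x_i,y_i)$ with $x_i\in\R^d$ and $\|x_i\|\le1$. Together with a server, they solve
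\begin{equation}\label{eq:f}
\min_{w=(w_1,\dots,w_C)\in\R^{Cd}} f(w)=-\frac1N\sum_{i=1}^N\log p_{iy_i}(w)+\frac\gamma2\|w\|^2,
\qquad p_{ia}(w)=\frac{e^{\ip{w_a}{x_i}}}{\sum_b e^{\ip{w_b}{x_i}}}.
\end{equation}
Here $0<\gamma\le1$, so the condition number can be of order $1/\gamma$. We write $f^*$ for the minimum. Constants in $O(\cdot)$ may depend on $C$, and a tilde hides logarithmic factors.

The main cost is the number of communication rounds. Accelerated gradient descent needs $\tilde O(\gamma^{-1/2})$ of them. Newton-type methods such as DANE \cite{dane}, DiSCO \cite{disco}, GIANT \cite{giant} and SPAG \cite{spag} need far fewer on randomly split data, since each local Hessian is then close to the global one. FedOSAA, proposed by Feng, Laiu and Strohmer \cite{fedosaa}, seeks this speed without Hessians by following local gradient steps with one Anderson acceleration (AA) step.

The experiments in \cite{fedosaa} compare IID, imbalanced and label-skewed splits of binary logistic regression. In the last split each client has one label. There GIANT can diverge, while FedOSAA converges with a small learning rate. Existing theory suggests that a slowdown is inevitable. The local Hessians now differ by a constant, and for general losses such a difference forces $\Omega(\gamma^{-1/2})$ rounds \cite{arjevani}.

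In this work we ask when second-order speed survives label skew. The losses of different labels in \eqref{eq:f} are not unrelated functions. Curvature comes from samples near a decision boundary, and in a calibrated model both adjacent labels occur there. We show that this suffices to remove the cost of label skew in many cases, and we identify those cases.

Our contributions are as follows:
\begin{itemize}
\item We propose FedOLP and prove that it converges globally in $\tilde O(B+(\gamma\tau N)^{-1/2})$ rounds (Theorem~\ref{thm:upper}). For two labels and $N/K\ge1/\gamma$, this is $\tilde O(B)$ under every label skew, so the condition number enters only through logarithms. For labels drawn from the model, $B$ is the norm of the true parameter plus a sampling term (Lemma~\ref{lem:cal}).
\item We prove lower bounds for deterministic rotation-equivariant protocols with unlimited local work and unlimited message length. They show that $\tau$ is the right quantity for every confusion graph and every split (Theorem~\ref{thm:lower}), and that the term $B$ is necessary (Theorem~\ref{thm:B}).
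\item We deduce that, for these protocols and well-calibrated data, label skew is always harmless exactly when the confusion graph is a tree (Corollary~\ref{cor}).
\end{itemize}

\section{FedOLP: Related Work and Algorithm}

We first recall why local curvature helps on random splits. We then show how to recover global curvature from one label, and state the algorithm.

\subsection{Newton-Type Methods and Label Skew}

If local and global Hessians differ by at most $\zeta$, then $\tilde\Theta(1+\sqrt{\zeta/\gamma})$ rounds are necessary and sufficient for span-type methods \cite{arjevani,kovalev}. The same hypothesis underlies recent analyses of SCAFFOLD \cite{tovmasyan}. On random splits with $n$ samples per client, a local preconditioner has relative condition number $\tilde O(1+1/(\gamma n))$ for least squares \cite{spag}.

To describe label skew, let $q_{ka}$ be the probability that a sample with label $a$ is placed on client $k$, so that $\sum_kq_{ka}=1$. We call these numbers the \emph{shares}. The IID split has $q_{ka}=1/K$, and an imbalanced split has $q_{ka}=q_k$. The Dirichlet and one-label benchmarks \cite{li} are other choices. When $q_{ka}$ depends on $a$, the Hessian difference $\zeta$ generally does not shrink as $N$ grows.

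\subsection{Curvature from One Label}

Let $F_\lambda$ denote the objective \eqref{eq:f} with $\gamma$ replaced by $\lambda$. The Hessian of the unregularized loss is a sum over pairs of labels:
\begin{equation}\label{eq:hess}
v^T\nabla^2F_0(w)v=\sum_{a<b}(v_a-v_b)^TH_{ab}(w)(v_a-v_b),\qquad
H_{ab}(w)=\frac1N\sum_ip_{ia}(w)p_{ib}(w)\,x_ix_i^T .
\end{equation}
Now consider a matrix that uses only the samples of label $a$:
\[
V_{ab}(w)=\frac1N\sum_{i:\,y_i=a}p_{ib}(w)\,x_ix_i^T .
\]
If the labels are drawn from the model with parameter $w^\circ$, then
\begin{equation}\label{eq:identity}
\mathbb E\,V_{ab}(w^\circ)=H_{ab}(w^\circ).
\end{equation}
Selecting the label $a$ has already supplied the factor $p_{ia}$. The local Hessian of a one-label client is biased because it counts this factor twice.

Thus a client can estimate $H_{ab}$ if it holds \emph{either} label. Let $\Gamma$ be a connected graph on the labels such that $H_{ab}$ is negligible for its non-edges. We call $\Gamma$ the \emph{confusion graph}; the complete graph is always a valid choice. The edges of $\Gamma$ split into \emph{blocks}, where two distinct edges share a block if they lie on a common cycle. Define
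\begin{equation}\label{eq:tau}
\tau=\min_{\text{blocks }\Bl}\ \max_{k}\ \min_{\{a,b\}\in\Bl}\ \max\{q_{ka},q_{kb}\}.
\end{equation}
In words, each block has a client that holds a share of at least $\tau$ of one endpoint of each of its edges.

\subsection{Proposed Algorithm: FedOLP}

Suppose that $\tau>0$. For each block $\Bl$, choose a client $k=k(\Bl)$ attaining the maximum in \eqref{eq:tau}. Orient each edge of $\Bl$ as $(a,b)$ with $q_{ka}\ge\tau$, and set
\[
A_{ab}(w)=\frac1{Nq_{ka}}\sum_{i\text{ on client }k,\ y_i=a}p_{ib}(w)\,x_ix_i^T .
\]
We work in $\W=\{w:\sum_aw_a=0\}$. For $\lambda>0$, this space contains the minimizer of $F_\lambda$, and it contains $\nabla F_\lambda(w)$ for all $w\in\W$. Given a point $\bar w$ and a number $\sigma>0$, define a positive definite operator $M$ on $\W$ by
\begin{equation}\label{eq:M}
\|v\|_M^2=2c_0\,Q(v),\qquad Q(v)=\sum_{(a,b)\in\Gamma}(v_a-v_b)^T\big(A_{ab}(\bar w)+\sigma I\big)(v_a-v_b).
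\end{equation}
The constant $c_0\ge1$ depends only on $C$ and is fixed in Lemma~\ref{lem:precond}.

The system $Ms=g$ splits over the blocks. To see this, fix a spanning tree of $\Gamma$ and use the differences $s_a-s_b$ along its edges as coordinates on $\W$. The difference along any other edge is a signed sum of tree differences along a cycle, and this cycle lies in one block. Hence $\frac12\|s\|_M^2-\ip gs$ is a sum of quadratics in disjoint sets of coordinates, one for each block. Client $k(\Bl)$ can minimize its quadratic alone, for example by gradient steps and one AA step as in FedOSAA (Appendix~\ref{app:variant}).

The identity \eqref{eq:identity} holds only at the unknown point $w^\circ$. Elsewhere, individual weights can be wrong by a factor exponential in $\|w-w^\circ\|$. We therefore halve the regularization in stages, and show that at each stage the total error is small enough to be absorbed by $\sigma$. The resulting method, \emph{Federated One-Label Preconditioning} (FedOLP), is Algorithm~\ref{alg}. Each iteration takes two rounds, and each message has $O(Cd)$ entries.

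\begin{algorithm}[ht]
\caption{FedOLP: Federated One-Label Preconditioning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} graph $\Gamma$, shares $q$, bound $B$, accuracy $\varepsilon\in(0,\gamma]$, failure probability $\delta\in(0,1)$
\STATE $\bar w\gets0$,\quad $S\gets\lceil\log_2(1/\gamma)\rceil$,\quad $\nu\gets\frac{16}{\tau N}\log\big(dC^2(S+1)/\delta\big)$
\FOR{$\lambda=2^S\gamma,\dots,2\gamma,\gamma$}
\STATE $\sigma\gets160\lambda B^2+\nu$,\quad $\theta\gets\sqrt{\lambda/\sigma}/(2c_0)$,\quad $\varepsilon_\lambda\gets\lambda/2$ if $\lambda>\gamma$ and $\varepsilon_\lambda\gets\varepsilon$ otherwise
\STATE $w^0\gets z^0\gets\bar w$,\quad $T\gets\lceil\theta^{-1}\log(6\lambda B^2/\varepsilon_\lambda)\rceil$,\quad define $M$ by \eqref{eq:M}
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE \texttt{/* Central Server */} Aggregate and broadcast $g^t=\nabla F_\lambda(z^t)$
\STATE \texttt{/* Local Updates */} Each client $k(\Bl)$ solves its part of $Ms=g^t$ to relative error $\theta/4$ in the energy norm, so that $\|s^t-M^{-1}g^t\|_M\le\frac\theta4\|M^{-1}g^t\|_M$
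\STATE \texttt{/* Central Server */} $w^{t+1}\gets z^t-s^t$,\quad $z^{t+1}\gets w^{t+1}+\frac{1-\theta}{1+\theta}(w^{t+1}-w^t)$
\ENDFOR
\STATE $\bar w\gets w^T$
\ENDFOR
\STATE \textbf{Output:} $\bar w$
\end{algorithmic}
\end{algorithm}

When $\tau$ is very small or zero we use a variant, FedOLP-CG, in which the server applies conjugate gradients (CG) to the global matrices $H_{ab}$. It is described in Appendix~\ref{app:variant}.

\section{Theoretical Analysis}

For positive semidefinite matrices, we write $X\approx_\zeta Y$ if $X\preceq2Y+\zeta I$ and $Y\preceq2X+\zeta I$. Our first assumption is a deterministic property of the pooled dataset.

\begin{assumption}[Calibration]\label{as:cal}
There are $B\ge1$ and a point $w^\circ$ with $\|w^\circ\|\le B$ such that
\begin{enumerate}
\item[(i)] $f(w^\circ)-f^*\le\gamma B^2$;
\item[(ii)] $V_{ab}(w^\circ)\approx_{\gamma B^2}H_{ab}(w^\circ)$ for every edge of $\Gamma$, in both orientations;
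\item[(iii)] $H_{ab}(w^\circ)\preceq\gamma B^2I$ for every non-edge.
\end{enumerate}
\end{assumption}

Every dataset satisfies this with $w^\circ=0$ and $B=O(\gamma^{-1/2})$. The algorithm does not need to know $w^\circ$.

\begin{assumption}[Label skew]\label{as:split}
The samples are divided into fixed groups of size one or two. Given the dataset, sample $i$ is placed on client $k$ with probability $q_{ky_i}$, and different groups are placed independently.
\end{assumption}

Groups of size one give the usual independent split. Groups of size two allow a sample to travel with a mirrored copy of itself, as in data augmentation. The lower bound of Theorem~\ref{thm:lower} uses this freedom.

\subsection{Convergence Analysis}\label{sec:results}

We first show that labels drawn from the model are calibrated. Let $\Sigma=\frac1N\sum_ix_ix_i^T$, and let $d_\gamma=\log\det(I+\Sigma/\gamma)\le d\log(1+1/\gamma)$ be the effective dimension.

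\begin{lemma}\label{lem:cal}
Let the features be arbitrary. Suppose that $\mathbb P(y_i=a)=p_{ia}(w^\circ)$, that the labels of different groups are independent, and that $H_{ab}(w^\circ)\preceq\gamma I$ for all non-edges. With probability at least $1-\delta$, Assumption~\ref{as:cal} holds for every $B\ge1$ with
\[
B^2\ge\|w^\circ\|^2+\frac{Cd_\gamma+16\log(4C^2d/\delta)}{\gamma N}.
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:cal} and \ref{as:split} hold, and let $0<\varepsilon\le\gamma$. If $\tau>0$, then with probability at least $1-\delta$ FedOLP returns $\bar w$ with $f(\bar w)-f^*\le\varepsilon$ after
\[
O\left(\left(B+\sqrt{\frac{\log(dC^2(S+1)/\delta)}{\gamma\tau N}}\right)\log(2B)\log\frac2\varepsilon\right)
\]
rounds. For every split, FedOLP-CG reaches the same accuracy after
\[
O\Big(\big(B+(B/\gamma)^{1/3}\big)\log^2(2B)\log(2/\varepsilon)\Big)
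\]
rounds.
\end{theorem}

For the lower bounds we specify a class of protocols. A message is a finite list of scalars and vectors in $\R^d$, of any length. In a round, the server writes to every client and every client replies. Each message, and the server's output $(w_1,\dots,w_C)$, is a deterministic function of the messages its sender has received and, for a client, of the multiset of its labeled samples. The protocol is \emph{equivariant} if applying an orthogonal map to all input vectors of such a function applies the same map to its output vectors and leaves its output scalars unchanged.

This class contains the full-batch versions of FedAvg, FedSVRG, SCAFFOLD, DANE, GIANT and FedOSAA started at zero, as well as both of our methods. It excludes random sampling, coordinatewise compression, and the transmission of whole datasets or matrices.

\begin{theorem}[Lower bound]\label{thm:lower}
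There are $c_1,c_2>0$, depending only on $C$, with the following property. Fix any connected $\Gamma$, any shares $q$, any $N\ge2$ and any $\gamma\in[N^{-3/4},1]$. There are features, labels drawn as in Lemma~\ref{lem:cal}, and a split as in Assumption~\ref{as:split}, such that both of the following hold with probability at least $0.7$.
\begin{itemize}
\item Assumption~\ref{as:cal} holds with $B=c_1\log N$.
\item Every equivariant protocol whose output satisfies $f(w)-f^*\le\gamma$ uses at least
\[
\frac{c_2\min\{(\gamma\tau N)^{-1/2},\ \gamma^{-1/3}\}}{\log^2(KN)}-1\quad\text{rounds.}
\]
\end{itemize}
\end{theorem}

The next result shows that calibration is what makes the speedup possible.

\begin{theorem}[Dependence on $B$]\label{thm:B}
Let $C=K=2$, and let each client hold one label, so that $\tau=1$. For $N\ge1/\gamma$ and $1\le B\le\gamma^{-1/3}$, there is a dataset satisfying Assumption~\ref{as:cal} on which every equivariant protocol needs $\Omega(B)-1$ rounds to reach $f(w)-f^*\le\gamma$.
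\end{theorem}

All proofs are given in Appendix~\ref{app:proofs}.

\subsection{The Constant $\tau$}

The product $\tau N$ plays the role that the local sample size plays on a random split. Three cases are easy to evaluate.
\begin{itemize}
\item If $\Gamma$ is a tree, each block is a single edge. Some client holds a share of at least $1/K$ of any given label, so $\tau\ge1/K$. The IID split has $\tau=1/K$.
\item If $\Gamma$ has a cycle, no single label meets all edges of that cycle. Any split with one label per client therefore has $\tau=0$.
\item If $\Gamma$ is complete, $\tau$ is the maximum over clients of the \emph{second smallest} share. A client may miss one label at no cost, but not two.
\end{itemize}
Combining these cases with Theorems~\ref{thm:upper} and \ref{thm:lower} gives the following.

\begin{corollary}\label{cor}
Let $N^{-3/4}\le\gamma\le1$ and $B=c_1\log N$. Let $R$ be the least number of rounds in which an equivariant protocol reaches $f(w)-f^*\le\gamma$ with probability $0.9$ on all instances that satisfy Assumptions~\ref{as:cal} and \ref{as:split} and have $d\le N+C$. Then
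\[
1+R=\tilde\Theta\Big(1+\min\big\{(\gamma\tau N)^{-1/2},\ \gamma^{-1/3}\big\}\Big).
\]
If $\Gamma$ is a tree, then up to logarithms the IID split is the hardest of all splits, and $R=\tilde O(1)$ once $N/K\ge1/\gamma$. If $\Gamma$ has a cycle and each client has one label, then $1+R=\tilde\Theta(\gamma^{-1/3})$.
\end{corollary}

\section{Examples}

We illustrate the results with exact calculations; we have not run numerical experiments.

The first example shows the failure that FedOLP repairs. Consider binary logistic regression in its usual form with one weight vector, and take $d=2$ and $\gamma=0$. Half of the samples equal $e_1$, and a fraction $p\in(0,1)$ of those are positive. The other half equal $e_2$, and a fraction $1-p$ of those are positive. One client holds the positive samples and another holds the negative ones. At the minimizer, the global and local Hessians are
\[
H=\tfrac12p(1-p)I,\qquad H_+=p(1-p)\operatorname{diag}(p,1-p),\qquad H_-=p(1-p)\operatorname{diag}(1-p,p).
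\]
The Jacobian of the unit-step GIANT iteration at this point is
\[
I-\tfrac12\big(H_+^{-1}+H_-^{-1}\big)H=\Big(1-\frac1{4p(1-p)}\Big)I .
\]
The minimizer is therefore repelling when $p(1-p)<1/8$, however large $N$ is. By continuity this remains true for small $\gamma>0$. In contrast, the one-label matrix of either client equals $H$ exactly.

The second example compares the three splits used in \cite{fedosaa}. Take $\gamma=N^{-1/2}$ and $B=c_1\log N$, and keep $K$ fixed. The guarantee for accelerated gradient descent is then $\tilde O(N^{1/4})$ rounds. Corollary~\ref{cor} gives the following.
\begin{center}
\begin{tabular}{l|c|c}
Split & $\Gamma$ is a tree & $\Gamma$ has a cycle\\\hline
IID & $\tilde O(1)$ & $\tilde O(1)$\\
Imbalance & $\tilde O(1)$ & $\tilde O(1)$\\
One label per client & $\tilde O(1)$ & $\tilde\Theta(N^{1/6})$
\end{tabular}
\end{center}
Ordered labels that are confused only with their neighbors fall in the first column. Three mutually confusable labels fall in the second.

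\section{Conclusion}

We showed that a calibrated logistic model can be trained under extreme label skew in a number of rounds that depends only logarithmically on the condition number, although its local Hessians are far apart. For equivariant protocols, the remaining obstruction is a cycle of confusable labels, and \eqref{eq:tau} measures its cost. Open problems include lower bounds for randomized protocols with short messages, adaptation to unknown $B$ and $\Gamma$, and models with learned features.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{axelsson} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
\bibitem{duan} R. Duan, Y. Ning and Y. Chen. Heterogeneity-aware and communication-efficient distributed statistical inference. \emph{Biometrika} 109, 2022.
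\bibitem{aap} X. Feng, M. P. Laiu and T. Strohmer. Convergence analysis of the alternating Anderson--Picard method for nonlinear fixed-point problems. arXiv:2407.10472.
\bibitem{fedosaa} X. Feng, M. P. Laiu and T. Strohmer. FedOSAA: Improving federated learning with one-step Anderson acceleration. arXiv:2503.10961.
\bibitem{fithian} W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42, 2014.
\bibitem{spag} H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
\bibitem{kakade} S. Kakade and A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
\bibitem{kovalev} D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.
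\bibitem{lee} J. D. Lee, Q. Lin, T. Ma and T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. \emph{JMLR} 18, 2017.
\bibitem{li} Q. Li, Y. Diao, Q. Chen and B. He. Federated learning on non-IID data silos: an experimental study. ICDE, 2022.
\bibitem{rare} X. Li, X. Zhu and H. Wang. Distributed logistic regression for massive data with rare events. arXiv:2304.02269.
\bibitem{marteau} U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. NeurIPS, 2019.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{dane} O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
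\bibitem{tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik and S. U. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663.
\bibitem{traub} J. F. Traub and H. Wo\'zniakowski. On the optimal solution of large linear systems. \emph{J. ACM} 31, 1984.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{giant} S. Wang, F. Roosta, P. Xu and M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. NeurIPS, 2018.
\bibitem{fedlc} J. Zhang et al. Federated learning with label distribution skew via logits calibration. ICML, 2022.
\bibitem{disco} Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.
\end{thebibliography}

\appendix

\section{FedOLP-CG and the Local Solver}\label{app:variant}

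\textbf{FedOLP-CG} is Algorithm~\ref{alg} with $\nu=0$ and with $A_{ab}(\bar w)$ replaced by $H_{ab}(\bar w)$. The server computes $s^t$ by CG on $\W$, started at zero. Each product with $M$ is a sum over the clients and takes one round.

\textbf{Local solver.} Theorem~\ref{thm:upper} holds for any local solver that meets the stated tolerance. On the event used in its proof, each block quadratic has condition number $\kappa=O(1+1/\sigma)$, and its gradient costs one pass over the local data. On a quadratic, $L$ gradient steps and one AA step produce the $L$-th minimal residual iterate followed by a gradient step \cite[Theorem 3.1]{aap}. So in exact arithmetic, the local update of FedOSAA meets the tolerance with $L=O(\sqrt\kappa\log(\kappa/\theta))$. Local CG meets it within the same number of steps.

\section{Proofs of Section~\ref{sec:results}}\label{app:proofs}

For $\lambda>0$, let $w^*_\lambda$ minimize $F_\lambda$, and let $\gap_\lambda(w)=F_\lambda(w)-F_\lambda(w^*_\lambda)$. Define the Hellinger pseudometric $h$ by
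\[
h(w,u)^2=\frac1N\sum_ih_i^2,\qquad h_i^2=\sum_a\Big(\sqrt{p_{ia}(w)}-\sqrt{p_{ia}(u)}\Big)^2 .
\]
We use four preliminary facts.
\begin{itemize}
\item[(P1)] Since $\|\nabla\log p_{ia}\|\le\sqrt2$, moving $w$ by a distance of at most $1$ changes each $p_{ia}(w)$ by a factor of at most $e^{\sqrt2}$.

\item[(P2)] With $\zeta=4h(w,u)^2$, we have $H_{ab}(w)\approx_\zeta H_{ab}(u)$ and $V_{ab}(w)\approx_\zeta V_{ab}(u)$.

Indeed, each of $\sqrt{p_{ia}p_{ib}}$ and $\sqrt{p_{ib}}$ changes by at most $\sqrt2h_i$ between $u$ and $w$. Apply $s^2\le2t^2+2(s-t)^2$ to these weights and use $x_ix_i^T\preceq I$.

\item[(P3)] The gap $\gap_\lambda(w)$ is the Bregman divergence of $F_\lambda$ at $w^*_\lambda$. It therefore equals the average of $\mathrm{KL}(p_i(w^*_\lambda)\|p_i(w))$ plus $\frac\lambda2\|w-w^*_\lambda\|^2$. Since the KL divergence dominates the squared Hellinger distance,
\begin{equation}\label{eq:gap}
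h(w,w^*_\lambda)^2+\tfrac\lambda2\|w-w^*_\lambda\|^2\le\gap_\lambda(w),\qquad h(w,u)^2\le2\gap_\lambda(w)+2\gap_\lambda(u).
\end{equation}
Let Assumption~\ref{as:cal} hold and let $\lambda\ge\gamma$. Then $F_\lambda(w^*_\lambda)\ge f^*$, and so
\begin{equation}\label{eq:ref}
\gap_\lambda(w^\circ)\le\gamma B^2+\tfrac{\lambda-\gamma}2B^2\le\lambda B^2,\qquad \|w^*_\lambda\|^2\le(1+\sqrt2)^2B^2\le6B^2 .
\end{equation}

\item[(P4)] Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $r$. With probability at least $1-\delta$, we have $X\approx_\zeta\mathbb EX$ for $\zeta=8r\log(2d/\delta)$.

To see this, write $\zeta I$ as a sum of deterministic pieces of norm at most $r$, and conjugate $X+\zeta I$ by $(\mathbb EX+\zeta I)^{-1/2}$. The result has mean $I$ and summands of norm at most $r/\zeta$. By the matrix Chernoff bound \cite[Theorem 1.1]{tropp}, its spectrum leaves $[\frac12,2]$ with probability at most $2d\,e^{-\zeta/(8r)}$.
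\end{itemize}

\subsection*{Proof of Lemma~\ref{lem:cal}}
\begin{proof}
Part (iii) is immediate. Part (ii) follows from \eqref{eq:identity} and (P4), applied to the groups with $r=2/N$ and failure probability $\delta/(2C^2)$ for each ordered pair of labels.

For (i), fix $w$. Each ratio $p_{iy_i}(w)/p_{iy_i}(w^\circ)$ has mean $1$. By Cauchy--Schwarz, the product of the square roots of these ratios over a group has mean at most $1$. By independence,
\[
\mathbb E\,e^{\frac N2(F_0(w^\circ)-F_0(w))}\le1 .
\]
Let $Z$ be the average of this exponential over $w\sim\mathcal N(0,\frac2{\gamma N}I)$. By Markov's inequality, $Z\le2/\delta$ with probability at least $1-\delta/2$.

On the other hand, $\nabla^2f\preceq I_C\otimes(\Sigma+\gamma I)$. Bound $f$ above by the corresponding quadratic centered at its minimizer. Evaluating the Gaussian integrals gives
\[
Z=\frac{\int e^{\frac N2(F_0(w^\circ)-f(w))}\,dw}{\int e^{-\gamma N\|w\|^2/4}\,dw}\ \ge\ e^{\frac N2(F_0(w^\circ)-f^*)}\det(I+\Sigma/\gamma)^{-C/2}.
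\]
Hence $f(w^\circ)-f^*\le\frac\gamma2\|w^\circ\|^2+(Cd_\gamma+2\log(2/\delta))/N\le\gamma B^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

The points $w^*_{2\lambda}$ depend on the dataset but not on the split. Also $\mathbb EA_{ab}(w)=V_{ab}(w)$ for fixed $w$. Apply (P4) with $r=2/(\tau N)$ to the at most $C^2(S+1)/2$ pairs of an edge and a stage. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
A_{ab}(w^*_{2\lambda})\approx_\nu V_{ab}(w^*_{2\lambda})\qquad\text{for all oriented edges and all stages.}
\end{equation}
For FedOLP we work on this event. FedOLP-CG does not need it.

The key step is that $M$ is a good preconditioner on a neighborhood of a whole sublevel set.

\begin{lemma}\label{lem:precond}
The constant $c_0\ge1$ can be chosen, depending only on $C$, so that the following holds for both methods. Suppose that stage $\lambda$ starts with $\gap_{2\lambda}(\bar w)\le\lambda$. Let $\Omega$ be the convex set of points of $\W$ within distance $1$ of $\{u\in\W:\gap_\lambda(u)\le\sigma\}$. Then, as operators on $\W$,
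\[
M\succeq\sigma I\qquad\text{and}\qquad2\theta^2M\preceq\nabla^2F_\lambda(w)\preceq\tfrac12M\quad\text{for all }w\in\Omega .
\]
\end{lemma}

\begin{proof}
Write $X\sim Y$ if $X+\sigma I$ and $Y+\sigma I$ are within an absolute constant factor of each other. This holds whenever $X\approx_\zeta Y$ with $\zeta\le12\sigma$.

Let $w\in\Omega$, and choose $u$ with $\|w-u\|\le1$ and $\gap_\lambda(u)\le\sigma$. By \eqref{eq:gap} and \eqref{eq:ref},
\[
h(u,w^\circ)^2\le3\sigma,\qquad h(w^*_{2\lambda},w^\circ)^2\le2\lambda B^2\le\sigma,\qquad\|\bar w-w^*_{2\lambda}\|\le1 .
\]
For an oriented edge $(a,b)$ we obtain
\[
H_{ab}(w)\sim H_{ab}(u)\sim H_{ab}(w^\circ)\sim V_{ab}(w^\circ)\sim V_{ab}(w^*_{2\lambda})\sim A_{ab}(w^*_{2\lambda})\sim A_{ab}(\bar w).
\]
The six steps use, in order, (P1), (P2), Assumption~\ref{as:cal}(ii), (P2), \eqref{eq:event} and (P1). For FedOLP-CG, replace the last four steps by $H_{ab}(w^\circ)\sim H_{ab}(w^*_{2\lambda})\sim H_{ab}(\bar w)$. For a non-edge, the first two steps and Assumption~\ref{as:cal}(iii) give $H_{ab}(w)\preceq O(\sigma)I$.

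Since $\Gamma$ is connected, $\sum_{(a,b)\in\Gamma}\|v_a-v_b\|^2$ and $\|v\|^2$ are comparable on $\W$, with constants depending only on $C$. Summing over pairs in \eqref{eq:hess}, we find $c_0=c_0(C)\ge1$ such that
\[
c_0^{-1}Q(v)\le v^T\nabla^2F_0(w)v+\sigma\|v\|^2\le c_0\,Q(v)\qquad(v\in\W).
\]
As $\lambda\le\sigma$, the right inequality gives $M\succeq\sigma I$ and $\nabla^2F_\lambda(w)\preceq\frac12M$. The left one gives
\[
\nabla^2F_\lambda(w)\succeq\frac\lambda\sigma\big(\nabla^2F_0(w)+\sigma I\big)\succeq\frac{\lambda}{2c_0^2\sigma}M=2\theta^2M.\qedhere
\]
\end{proof}

The next lemma is Nesterov's argument \cite{nesterov}, with inexact steps and with a check that the iterates stay in $\Omega$.

\begin{lemma}\label{lem:agd}
In the setting of Lemma~\ref{lem:precond}, suppose that $\gap_\lambda(\bar w)\le\sigma/40$. Then $\gap_\lambda(w^t)\le\frac32(1-\theta)^t\gap_\lambda(\bar w)$ for all $t$.
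\end{lemma}

\begin{proof}
In this proof, norms and inner products are those of $M$. Write $F=F_\lambda$, $w^*=w^*_\lambda$ and $G=M^{-1}\nabla F$, and note that $\theta\le\frac12$. We drop the index $t$ and mark the next iterate with $+$. Set
\[
r=z+(z-w)/\theta,\qquad\Phi=\gap_\lambda(w)+\tfrac12\theta^2\|r-w^*\|^2 .
\]
On $\Omega$ we have $\gap_\lambda(w)\ge\theta^2\|w-w^*\|^2$. So initially $\Phi\le\frac32\gap_\lambda(\bar w)\le\sigma/25$. It suffices to show that $0<\Phi\le\sigma/25$ implies $\Phi^+\le(1-\theta)\Phi$.

\emph{The step stays in $\Omega$.} Since $M\succeq\sigma I$ and $\gap_\lambda(w)\le\sigma$, the set $\Omega$ contains the ball of radius $5\sqrt\Phi$ around $w$. By Cauchy--Schwarz,
\[
\|z-w\|\le\theta\|r-w\|\le\theta\|r-w^*\|+\sqrt{\gap_\lambda(w)}\le2\sqrt\Phi .
\]
Moving from $w$ by $2\sqrt\Phi$ in the direction $-G(w)$ gives $F(w^*)\le F(w)-2\sqrt\Phi\|G(w)\|+\Phi$. Hence $\|G(w)\|\le\sqrt\Phi$. It follows that $\|G(z)\|\le2\sqrt\Phi$ and $\|s\|\le3\sqrt\Phi$. Thus $z$ and $w^+=z-s$ lie in $\Omega$.

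\emph{The potential decreases.} The tolerance implies $\|G(z)-s\|\le\frac\theta3\|s\|$. For $u\in\Omega$, the Hessian bounds give
\begin{align*}
F(u)-F(w^+)&\ge\ip{G(z)}{u-z+s}+\theta^2\|u-z\|^2-\tfrac14\|s\|^2\\
&\ge\ip s{u-z}+\tfrac12\|s\|^2+\tfrac12\theta^2\|u-z\|^2 .
\end{align*}
The second line uses $|\ip{G(z)-s}{u-z+s}|\le\frac12\theta^2\|u-z\|^2+(\frac1{18}+\frac16)\|s\|^2$.

Let $v=z-(1-\theta)w-\theta w^*$. The update rules give
\[
v=\theta\big[(1-\theta)(r-w^*)+\theta(z-w^*)\big],\qquad v-s=\theta(r^+-w^*).
\]
Add the inequalities for $u=w$ and $u=w^*$ with weights $1-\theta$ and $\theta$, and drop the term in $\|w-z\|^2$. This gives
\[
\Phi^+=\gap_\lambda(w^+)+\tfrac12\|v-s\|^2\le(1-\theta)\gap_\lambda(w)+\tfrac12\|v\|^2-\tfrac12\theta^3\|z-w^*\|^2 .
\]
By convexity, $\|v\|^2\le\theta^2(1-\theta)\|r-w^*\|^2+\theta^3\|z-w^*\|^2$. Hence $\Phi^+\le(1-\theta)\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
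We show by induction that every stage starts with $\gap_{2\lambda}(\bar w)\le\lambda$. In the first stage $\lambda\ge1$, and $\gap_{2\lambda}(0)\le\|\nabla F_0(0)\|^2/(4\lambda)\le\frac12$.

Suppose that the claim holds at stage $\lambda$. Then $F_\lambda(\bar w)\le F_{2\lambda}(\bar w)\le F_{2\lambda}(w^*_\lambda)+\lambda$. By \eqref{eq:ref},
\[
\gap_\lambda(\bar w)\le\lambda+\tfrac\lambda2\|w^*_\lambda\|^2\le4\lambda B^2\le\sigma/40 .
\]
Lemma~\ref{lem:agd} and the choice of $T$ give $\gap_\lambda(w^T)\le\varepsilon_\lambda$. This is the claim for the next stage. At the last stage it is the required accuracy.

We have $\theta^{-1}=O(B+\sqrt{\nu/\lambda})$, and the second term sums geometrically over the stages. The total number of iterations is therefore
\[
O\Big(\big(BS+\sqrt{\nu/\gamma}\big)\log(2B)+\big(B+\sqrt{\nu/\gamma}\big)\log(2B\gamma/\varepsilon)\Big).
\]
Since $S=O(\log(2/\varepsilon))$, this proves the bound for FedOLP.

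For FedOLP-CG it remains to count the CG steps. The part of $Q$ that comes from the matrices $H_{ab}(\bar w)$ has trace at most $2\sum_{a<b}\operatorname{tr}H_{ab}(\bar w)\le1$. By Weyl's inequality, all but the $n$ largest eigenvalues of $M$ lie in an interval whose endpoints have ratio $O(1+1/(n\sigma))$.

As in \cite{axelsson}, multiply the Chebyshev residual polynomial of this interval by linear factors that vanish at those $n$ eigenvalues and equal $1$ at zero. These factors lie in $[0,1]$ at the other eigenvalues. So CG meets the tolerance within
\[
n+O\big(\sqrt{1+1/(n\sigma)}\,\log(8/\theta)\big)
\]
steps. For $n=\lceil\sigma^{-1/3}\rceil$ this is $O((1+(\gamma B^2)^{-1/3})\log(2B))$. Multiplying by the number of iterations, with $\nu=0$, completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\Psi=\min\{(\gamma\tau N)^{-1/2},\gamma^{-1/3}\}$ and $m=\lfloor c_3\Psi/\log N\rfloor$. The constant $c_3>0$ is small, depends only on $C$, and is chosen last. If $m<2$, the round bound is trivial for small $c_2$, and a dataset made only of the padding samples below suffices. So assume $m\ge2$. Then
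\[
2\le m\le\Psi\le N^{1/4}\le\gamma N .
\]

\emph{Step 1: a walk through the worst block.} Let $\Bl$ attain the minimum in \eqref{eq:tau}. Every client has an edge $\{a,b\}\in\Bl$ with $q_{ka},q_{kb}\le\tau$, which we call its \emph{weak edge}. Let $E_0,\dots,E_m$ run cyclically through the edges of $\Bl$, and write $E_0=\{a_0,b_0\}$.

For $j=1,\dots,m$, take a cycle through $E_{j-1}$ and $E_j$ and delete these two edges. Two disjoint paths remain, possibly single vertices. Let $P_j^+$ be the one starting at $a_{j-1}$ and $P_j^-$ the one starting at $b_{j-1}$. Call their other ends $a_j$ and $b_j$, so that $E_j=\{a_j,b_j\}$. If $\Bl$ is a single edge, take instead $a_j=a_0$, $b_j=b_0$, $P_j^+=\{a_0\}$ and $P_j^-=\{b_0\}$. For a label $\ell$, let $\xi_j(\ell)=\pm1$ if $\ell\in P_j^\pm$, and let $\xi_j(\ell)=0$ otherwise.

\emph{Step 2: the features.} Let $d=C+m$, take an orthonormal basis $n_1,\dots,n_C,e_1,\dots,e_m$, and put $e_0=0$. For an edge $\{a,b\}$, a \emph{probe} $(a,b,u)$ consists of the two features
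\[
x^\pm=\mu_{ab}\pm u/2,\qquad\mu_{ab}=\frac1{2\sqrt C}\sum_{\ell\ne a,b}n_\ell .
\]
We use the following probes, at most $Cm$ in total:
\begin{itemize}
\item for $0\le j<m$, the probe $(a_j,b_j,e_{j+1}-e_j)$, called \emph{link} $j$;
\item for $1\le j\le m$ and each edge $\{a,b\}$ of $P_j^+$ or $P_j^-$, the probe $(a,b,e_j)$.
\end{itemize}
All features have norm at most $1$. Repeat each probe $J=\lfloor\min\{1/(2\tau),N/(2Cm)\}\rfloor$ times, and pad to $N$ samples with copies of $\mu_{a_0b_0}$.

Since $\Psi\ge2$ and $\gamma N\ge1$, we have $\tau\le\frac14$. Hence $J\ge1$ for small $c_3$. Both $1/(\tau N)$ and $1/m$ are at least $\gamma\Psi^2$, so
\begin{equation}\label{eq:mass}
J/N\ge\gamma\Psi^2/(4C).
\end{equation}

\emph{Step 3: the labels and the split.} With $\Lambda=2+\log(10CN)$, set
\[
w^\circ_\ell=-2\sqrt C\,\Lambda\,n_\ell+m^{-1/2}\sum_{j=1}^m\xi_j(\ell)\,e_j .
\]
Consider a feature built on $\mu_{ab}$. The logits of $a$ and $b$ lie in $[-1,1]$, and all other logits are at most $1-\Lambda$. So the label falls outside $\{a,b\}$ with probability at most $1/(10N)\le\gamma$, and each of $a,b$ has probability at least $0.1$. In particular, the hypothesis of Lemma~\ref{lem:cal} on non-edges holds.

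For every probe other than link $0$, Step 1 gives $\ip{w^\circ_a-w^\circ_b}u=0$. So $a$ and $b$ are equally likely at $x^+$, and also at $x^-$. Each copy of such a probe forms a group, whose labels we draw as follows. Give both samples the same uniform label in $\{a,b\}$. Then let each sample switch to each outside label with its model probability. If the two labels agree, place both samples on one client drawn from the shares of that label; otherwise place them independently. The remaining samples are groups of size one. This law satisfies the hypotheses of Lemma~\ref{lem:cal} and Assumption~\ref{as:split}.

We have $\|w^\circ\|=O(\log N)$, and $d_\gamma/(\gamma N)=O(\log N)$ because $m\le\gamma N$. By Lemma~\ref{lem:cal}, Assumption~\ref{as:cal} holds with probability at least $0.9$ for $B=c_1\log N$. The constant $c_1$ does not depend on $c_3$. With probability at least $0.9$, no sample has an outside label. We work on these two events.

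\emph{Step 4: an accurate output uses $e_m$.} Suppose that $f(w)-f^*\le\gamma$ and that $\ip{w_\ell}{e_m}=0$ for all $\ell$. By \eqref{eq:gap} and \eqref{eq:ref}, $h(w,w^\circ)^2\le4\gamma B^2$. Let $h_x$ be the Hellinger distance between the predictions of $w$ and $w^\circ$ at the feature $x$. Summing over the at most $2Cm$ probe features and using \eqref{eq:mass}, we get
\[
\sum_xh_x^2\le\eta^2,\qquad\eta:=4\sqrt C\,B/\Psi,\qquad m\eta\le4\sqrt C\,c_1c_3 .
\]
For small $c_3$, every $h_x$ is at most $0.15$. At a feature $x$ of the probe $(a,b,u)$, the square roots of the probabilities of $a$ and $b$ are then at least $0.16$ under both models. Each of the two log-probabilities therefore changes by at most $13h_x$. With $\Delta=w-w^\circ$, this gives
\begin{equation}\label{eq:logit}
|\ip{\Delta_a-\Delta_b}x|\le26h_x .
\end{equation}
Since $u=x^+-x^-$, we obtain $|\ip{\Delta_a-\Delta_b}u|\le26(h_{x^+}+h_{x^-})$.

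Let $t_j=\ip{\Delta_{a_j}-\Delta_{b_j}}{e_j}$. Then $t_0=0$, $t_m=-2/\sqrt m$, and
\[
t_{j+1}-t_j=\ip{\Delta_{a_j}-\Delta_{b_j}}{e_{j+1}-e_j}+\ip{\Delta_{a_{j+1}}-\Delta_{a_j}}{e_{j+1}}-\ip{\Delta_{b_{j+1}}-\Delta_{b_j}}{e_{j+1}} .
\]
The first term is controlled by link $j$. The other two telescope along $P^+_{j+1}$ and $P^-_{j+1}$. Each probe is used once, so
\[
2/\sqrt m\le26\sum_xh_x\le26\sqrt{2Cm}\,\eta .
\]
This says that $1\le13\sqrt{2C}\,m\eta$, which is false for small $c_3$. Hence every accurate output has a nonzero $e_m$ component.

\emph{Step 5: each round reaches few new coordinates.} For $1\le j<m$, let $O_j$ be the orthogonal map that negates $e_{j+1},\dots,e_m$ and fixes the other basis vectors. Let $U_j$ be its fixed space.

Every sample outside link $j$ is either fixed by $O_j$ or exchanged with its partner, which has the same label and the same client. So a client that holds no sample of link $j$ has a dataset invariant under $O_j$. If all vectors it has received lie in $U_j$, its entire input is invariant. By equivariance, its reply then lies in $U_j$. The same holds for the server, which has no data.

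Consider a link $j\ge1$ on the weak edge of client $k$. The probability that this client receives a group of the link with a common label in $E_j$ is at most $J\tau\le\frac12$. These events are independent for different links. Let $\rho=\lceil\log_2(10Km)\rceil$ and $D=\rho|\Bl|$. Any $D$ consecutive links include $\rho$ links on each edge of $\Bl$. Take a union bound over clients and starting positions. Outside a further event of probability $Km2^{-\rho}\le0.1$, every client misses at least one of any $D$ consecutive links among $1,\dots,m-1$.

Suppose that all vectors sent before a round lie in $U_j$, and that $j+D<m$. The server's messages then lie in $U_j$. Each client misses some link $j'\in[j,j+D)$, so its reply lies in $U_{j'}\subseteq U_{j+D}$. By induction, the output after $R$ rounds lies in $U_{1+RD}$ whenever $1+RD<m$.

By Step 4, an accurate output needs $R\ge(m-1)/D$. Since $2\le D=O(\log(KN))$, this is the claimed bound. The three exceptional events have total probability at most $0.3$.
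\end{proof}

\subsection*{Proof of Theorem~\ref{thm:B}}
\begin{proof}
Let $m=\lfloor c_4B\rfloor$ for a small absolute constant $c_4$. We may assume $m\ge2$, since otherwise zero features suffice. Then $B\ge2/c_4$ is large. Let $J=\lfloor\gamma B^2N/8\rfloor$, so that $J\ge\gamma B^2N/16\ge4m$.

Take $d=m$ and $x_j=(e_{j+1}-e_j)/2$ for $0\le j<m$, where $e_0=0$. For $j\ge1$, link $j$ consists of $J$ copies of each of $x_j$ and $-x_j$. They all have label $1$ if $j$ is odd and label $2$ if $j$ is even. Link $0$ consists of $J+J'$ copies of $x_0$ with label $1$ and $J-J'$ copies with label $2$, where $J'=\lceil J/(4\sqrt m)\rceil$. Since $\gamma B^3\le1$, this uses $2Jm\le N$ samples. Pad with zero features.

Let $\alpha=\log\frac{J+J'}{J-J'}$, so that $\alpha=\Theta(m^{-1/2})$ and $\alpha\le\log3$. Set $w^\circ_1=-w^\circ_2=\alpha\sum_je_j$. This model matches the label frequencies at $x_0$, and its gradients at $x_j$ and $-x_j$ cancel for $j\ge1$. So $w^\circ$ minimizes $F_0$. Since $\|w^\circ\|=O(1)$, we get $f(w^\circ)-f^*=O(\gamma)$. Moreover, $H_{12}$, $V_{12}$ and $V_{21}$ are all at most $\Sigma\preceq(2J/N)I\preceq\gamma B^2I$. Hence Assumption~\ref{as:cal} holds.

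If $f(w)-f^*\le\gamma$, then \eqref{eq:gap} gives $\sum_jh_{x_j}^2=O(\gamma N/J)=O(B^{-2})$, so \eqref{eq:logit} applies at each $x_j$. Note that $\sum_jx_j=e_m/2$. If $w$ has no $e_m$ component, summing \eqref{eq:logit} gives $\alpha=O(\sqrt m/B)$, which is false for small $c_4$.

Each client misses one of any two consecutive links among $1,\dots,m-1$. The symmetry argument of Step 5, with $D=2$, now gives $R\ge(m-1)/2$.
\end{proof}

\section{Related Work}

\subsection{Connection to Related Work}

\textbf{Statistical preconditioning.} DANE, DiSCO, GIANT and SPAG precondition with local losses, and their fast rates rely on similar local Hessians. For non-IID data, \cite{spag} suggests sending a uniform subsample to the server. FedOLP moves no samples. The scale $(\gamma n)^{-1/2}$ is known on random splits with $n$ samples per client, for least squares \cite{spag} and for distributed SVRG with resampled data \cite{lee}. Theorem~\ref{thm:upper} obtains it under label skew, with $\tau N$ in place of $n$.

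\textbf{Case-control sampling.} For two labels, the identity \eqref{eq:identity} is implicit in local case-control sampling \cite{fithian}, which keeps a sample with the predicted probability of the opposite label. Density-ratio weights are used for heterogeneous distributed inference in \cite{duan}. The method of \cite{rare} handles a rare label by copying its samples to every machine, and that of \cite{fedlc} shifts the local logits. What is new here, to our knowledge, is the use of \eqref{eq:identity} as a globally valid preconditioner, its splitting over the blocks of $\Gamma$, and the matching lower bound.

\textbf{Proof techniques.} Decreasing the regularization in stages comes from \cite{marteau}, where $\tilde O(B)$ approximate Newton systems are solved. Our Hellinger estimate keeps one preconditioner valid for a whole stage, and this makes the two terms in the bound for FedOLP add instead of multiply. The Gaussian mixture in Lemma~\ref{lem:cal} follows \cite{kakade}. The chain in the lower bounds descends from \cite{nesterov,arjevani}, and reflection arguments for linear systems appear in \cite{traub}.

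\subsection{Further Discussion}

The upper bound holds for fully independent splits and for any dataset, with the appropriate $B$. The lower bounds are narrower in three ways.

First, like the multi-round bounds of \cite{arjevani}, they restrict the protocol. They do not count bits and do not cover randomized methods.

Second, Theorem~\ref{thm:lower} uses mirrored pairs, and we have not proved it for fully independent samples. When all shares are $0$ or $1$, however, the split is deterministic. The theorem then yields a fixed calibrated dataset for which the groups play no role.

Third, Corollary~\ref{cor} is tight up to logarithms for fixed $C$ and logarithmic $B$. For larger $B$, we have shown tightness only in the setting of Theorem~\ref{thm:B}.

\end{document}
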